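# Clean Rivalry? AI Competition and the Limits of the Adaptation Pathway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gui and Dai (2026) show that worsening climate damages can lock a single artificial intelligence (AI) developer into fossil power when scaling is market-led (an "adaptation trap") and can decarbonize it when scaling is resource-led (an "adaptation pathway"). Their numerical study of a duopoly suggests that competition counters the trap. We examine how far this effect can go in their capability-then-price game, with uniformly distributed willingness to pay, pure strategies, and any number of developers. In equilibrium, an active leader's marginal revenue is at least a monopolist's and less than 7/6 of it. Competition can therefore lower the market potential at which fossil-powered frontier AI becomes possible by up to one seventh, and this bound is sharp. We then let a policymaker allocate renewable capacity and select the equilibrium. Under Gui and Dai's conditions for the trap, no number of developers removes it or delays its onset. For every resource-led scaling law, we construct an economy, with cheap renewable generation and steep investment costs, in which a monopoly is carbon-free at all damage levels but a duopoly falls into the trap.

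## 1. Introduction

AI uses large amounts of electricity, and it also helps societies adapt to a changing climate. A policymaker who builds renewable capacity for AI thus affects both how clean the technology is and how capable it becomes. Gui and Dai (2026) study this choice with one developer and find that the scaling regime is decisive. If the value of capability grows at least as fast as its energy use (*market-led scaling*), climate stress can lead the policymaker to enable frontier AI that runs partly on fossil power. If value grows more slowly (*resource-led scaling*), additional capability can be induced only by covering the developer's entire load with renewables.

There are two views of what competition changes. On the first, rivalry erodes margins, so developers respond more to energy costs and stay closer to their clean supply. Gui and Dai take this view on the basis of numerical experiments, and they suggest antitrust as a climate lever. On the second, familiar from the theory of vertical differentiation, a leader improves its product to get away from its rivals. Rivalry then adds to the demand for compute.

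This paper compares the two forces analytically for any number of developers. We keep Gui and Dai's technology and their uniform distribution of willingness to pay, and we study pure-strategy equilibria. The first view turns out to describe the followers, and the second describes the leader. Three results follow.

First, the leader's marginal revenue lies between 1 and 7/6 times a monopolist's. Under resource-led scaling, or when a fossil-powered frontier model is profitable for a monopolist, the industry therefore emits at least as much as a monopolist with the same total renewable capacity. The upper bound yields a sharp threshold for fossil use at the frontier, equal to 6/7 of the monopoly threshold.

Second, the trap survives competition. Suppose Gui and Dai's trap conditions hold, and the policymaker divides capacity among developers and selects the equilibrium. At any damage level at which a carbon-free outcome is not optimal under monopoly, it is not optimal with any number of developers.

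Third, under the same policy convention, competition can create a trap where monopoly has none. For every resource-led scaling law, we construct a duopoly that is carbon-free when damages are low and uses fossil power when they are high. The policymaker gives clean power to the *follower*, whose progress pushes the leader toward the frontier on fossil power. The construction uses cheap renewable generation and steeply rising investment costs.

Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 analyze the developers and the policymaker. Section 6 applies the bounds to Gui and Dai's calibration, and Section 7 concludes.

## 2. Literature

Our analysis draws on two streams of work.

### 2.1. AI, Energy, and Climate Policy

The closest paper is Gui and Dai (2026), to which the model, the two regimes, and the trap and pathway concepts are due. Their Sections 7.2 and EC.3.2 derive duopoly prices and treat the capability stage numerically. They find a region in which at least one developer runs entirely on renewables. Our results are compatible with that finding but bear on total emissions.

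Schmidt (2026) studies carbon pricing when AI providers charge markups, and Ye et al. (2026) include AI-based adaptation in an integrated assessment model. Aghion et al. (2023) ask whether competition is clean or dirty when consumers care about the environment. Our mechanism instead works through the division of dedicated clean capacity among rivals.

### 2.2. Quality Competition

The market game goes back to Gabszewicz and Thisse (1980) and Shaked and Sutton (1982). For two firms with costless quality, Choi and Shin (1992) obtain a quality ratio of 4/7 and a price ratio of 2/7. Ronnen (1991) shows that raising the low quality induces the leader to raise its own, and Zhou et al. (2002) study subsidies to the low-quality firm. We borrow this strategic effect. Motta (1993) and Lehmann-Grube (1997) analyze duopoly equilibria with convex quality costs. Scarpa (1998) shows that duopoly conclusions can fail with three firms, and Auer and Sauré (2016) study many firms that enter sequentially.

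For two developers, our Proposition 1 follows from the standard formulas. To our knowledge, its extension to any number of developers is new, as are the results on emissions and the trap.

## 3. Model

A policymaker first assigns renewable capacity $y_i\in[0,k]$ to each of $n\ge1$ developers, for a total of $Y=\sum_i y_i$. The developers then simultaneously choose capabilities $x_i\in[0,1]$, and finally prices.

### 3.1. Capability, Competition, and Emissions

Capability $x$ requires energy $kx^{1+\alpha}$. A customer of type $\theta'$ values it at $\theta' x^\lambda$ and buys at most one product. Types are uniform on $[0,4\theta]$, with unit mass, and $\theta$ is the *market potential*. Define

$$q_i=x_i^\lambda,\qquad \sigma=\frac{1+\alpha}{\lambda}.$$

We call $q_i$ *quality*; it requires energy $kq_i^\sigma$. Scaling is market-led if $\sigma\le1$ and resource-led if $\sigma>1$.

Renewable and fossil energy have unit costs $0<c_r<c_f$. Developer $i$ earns $\Pi_i=R_i(\mathbf q)-C(q_i,y_i)$, where

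$$C(q,y)=c_rkq^\sigma+(c_f-c_r)(kq^\sigma-y)^+$$

and $R_i$ is its revenue in the price equilibrium, which Lemma EC.1 shows is well defined. A monopolist's revenue is $\theta q$. Emissions are $E=e_f\sum_i(kq_i^\sigma-y_i)^+$.

A useful benchmark is

$$\bar\theta=\sigma c_fk,$$

the marginal cost of quality at the frontier $q=1$ on fossil power. A monopolist with $\theta<\bar\theta$ never uses fossil power at the frontier.

An *outcome* is an allocation $\mathbf y$ together with a pure Nash equilibrium $\mathbf q$ of the capability game. We label developers so that $q_1\ge q_2\ge\cdots$. Developer 1 is the *leader*, and the others are *followers*. A developer is *active* if its quality is positive, and an outcome is *carbon-free* if $E=0$.

### 3.2. Renewable Capacity and the Policy Objective

Welfare is

$$W=\eta\sum_i\Pi_i-\xi(1-bx_1)(d_0+E)-V(Y).$$

Here $\eta>1$ reflects spillovers, $\xi>0$ weights damages, $b\in(0,1)$ measures adaptation, and $d_0\ge0$ is the baseline emissions stock. The investment cost $V$ is increasing, strictly convex, and differentiable, with $V(0)=0$. The benefit of replacing one unit of fossil energy when $x_1=1$ is

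$$B=\eta(c_f-c_r)+(1-b)e_f\xi .$$

An outcome is *optimal* if no outcome with the same $n$ has higher welfare.

For $n=1$, this is Gui and Dai's model. For $n\ge2$, we add two conventions: adaptation uses the best available model, and the policymaker chooses both the division of capacity and the equilibrium. The results of Section 4 use neither convention.

## 4. Developer Capability Choice

We begin with the return to quality. Marginal revenue means $\partial R_i/\partial q_i$, which equals $\theta$ for a monopolist.

**Proposition 1.** *For any number of developers:*

*(i) A developer whose quality exceeds that of all its rivals has marginal revenue at least $\theta$.*

*(ii) In every outcome, each active follower has marginal revenue at most $\theta$ and charges less than $2/7$ of the leader's price. An active leader has marginal revenue less than $7\theta/6$.*

*Proof.* All proofs are in the Electronic Companion.

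The leader's rivals affect its marginal revenue through a single number, the ratio of the second-highest price to the highest. The higher this ratio, the more the leader gains by moving ahead. The ratio cannot reach 2/7 in equilibrium, because the runner-up would then profit from lowering its quality.

Part (i) gives a lower bound on emissions that holds however capacity is divided.

**Proposition 2.** *For any number of developers and in every outcome:*

*(i) The leader's capability is at least the lowest optimal capability of a monopolist with allocation $y_1$.*

*(ii) If scaling is resource-led, or if it is market-led with $\theta>c_fk$, then $E$ is at least the emissions of a monopolist that holds the entire capacity $Y$.*

Under market-led scaling with $\theta>c_fk$, the leader is always at the frontier. If no allocation reaches $k$, a developer that runs entirely on renewables must therefore be a follower.

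The upper bound in Proposition 1 limits how far competition can push fossil-powered scaling.

**Proposition 3.** *In either scaling regime:*

*(i) For any number of developers and in every outcome, a developer that uses fossil power satisfies $\bar\theta q_i^{\sigma-1}<7\theta/6$. Hence, if $\theta\le\frac67\bar\theta$, no developer uses fossil power at the frontier, and under market-led scaling every outcome is carbon-free.*

*(ii) If $\theta>\frac67\bar\theta$ and $c_r$ is sufficiently small, some duopoly outcome has a leader that uses fossil power at the frontier.*

Thus $\frac67\bar\theta$ is the best threshold that is valid for all renewable generation costs. Two developers suffice to approach it, and further entry cannot lower it.

## 5. Renewable Capacity in Equilibrium

Competition might still reduce emissions by inducing the policymaker to build more. We now examine optimal outcomes in each regime.

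### 5.1. Market-Led Scaling: The Trap Persists

Gui and Dai's Proposition 3(ii) gives the conditions for the monopoly trap:

$$\sigma\le1,\qquad \theta>\max\{\bar\theta,c_rk\},\qquad V'(k)>B. \tag{1}$$

Under these conditions, optimal emissions are positive once $d_0$ passes a threshold.

**Proposition 4.** *Suppose (1) holds.*

*(i) At any $d_0$ at which no carbon-free outcome is optimal under monopoly, no carbon-free outcome is optimal with any number of developers.*

*(ii) There is a threshold $\hat d$, independent of $n$ and equal to zero if $\theta>c_fk$, with the following property. If $d_0\ge\hat d$, and either $n=2$ or $\theta\le4c_fk$, then every optimal outcome emits at least as much as the monopoly optimum, whose emissions are positive.*

One might expect crowding to thin the leader's profit until it needs every unit of cheap renewable power to stay ahead. The policymaker would then have to cover its whole load. The proof shows that this never happens. A fully supplied leader at the frontier *strictly* prefers that position to every alternative, including exit and retreat behind its rivals. The policymaker can withhold the last, expensive units of capacity without losing capability.

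Withholding those units changes no quality or price. When $\theta>c_fk$, carbon-free outcomes therefore remain suboptimal even if consumer surplus is added to $W$.

### 5.2. Resource-Led Scaling: A Trap Through the Follower

Gui and Dai's Proposition 4(ii) implies that a resource-led monopoly with $\theta<\bar\theta$ is carbon-free for all sufficiently large $d_0$. This conclusion does not extend to two developers, however strongly resource-led scaling is.

**Proposition 5.** *Fix any $\sigma>1$ and any $k,c_f,e_f,\eta,b$. There exist $\theta\in(\frac67\bar\theta,\bar\theta)$, $c_r$, $\xi$, and a power cost $V(y)\propto y^\mu$ for which optimal outcomes exist for $n=1,2$, and every optimal outcome has the following properties.*

*(i) With one developer, $E=0$ for all $d_0\ge0$.*

*(ii) With two developers, $E=0$ for all sufficiently small $d_0$.*

*(iii) With two developers and all sufficiently large $d_0$, the follower runs entirely on renewables, whereas the leader uses more than $2^{-\sigma}k$ units of fossil energy. The leader's capability tends to 1 as $d_0\to\infty$.*

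*If $\sigma\ge7/6$, then $\theta$ can be taken arbitrarily close to $\frac67\bar\theta$.*

Under monopoly, the only way to reach the frontier is to build $k$ units of capacity. A second developer opens another route. Clean power lets the follower narrow the quality gap, and the leader responds by scaling up on fossil power. This route needs fewer than $k$ units in total. It is optimal when adaptation is valuable and the last units of capacity are costly.

The reversal can be large. As $\sigma\downarrow1$ in our construction, the lower bound on the leader's fossil use tends to $k/2$. Without any renewable capacity, the same duopoly has an equilibrium whose fossil use tends to zero.

The constant 6/7 cannot be lowered. If $\theta<\frac67\bar\theta$, Proposition 3(i) keeps every fossil-using developer a fixed distance from the frontier, for all $n$ and $d_0$.

### 5.3. Policy Design Implications

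In this model, entry does not substitute for a higher price of fossil energy. Under market-led scaling, raising $c_f$ until $\bar\theta>\theta$ makes a monopolist carbon-free. A price one sixth higher gives the same guarantee for every market structure and allocation. By Proposition 3(ii), no smaller proportional increase always does.

The results also caution against judging a clean-power allocation by its recipient's emissions. In Proposition 5, the follower is carbon-free, and the emissions it induces appear on its rival's account.

## 6. Calibration

We apply the bounds to the four instances in Table 1 of Gui and Dai (2026).

**Instance A.** Condition (1) holds, with $V'(k)\approx0.47>B\approx0.08$, and $\theta\approx3.81c_fk$. By Proposition 4(ii), optimal emissions are at least the monopoly level for every $n$ and $d_0$.

**Instance B.** Condition (1) holds, with $V'(k)\approx0.26>B\approx0.20$ and $\theta\approx1.047\bar\theta$. Competition cannot delay the trap. Raising $c_f$ by 5% makes a monopolist carbon-free, and raising it by 23% suffices for every $n$.

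**Instances C and D.** In both, $\bar\theta\approx56.6$. Instance C has $\theta=19.42<\frac67\bar\theta$, so no outcome has fossil use at the frontier. Instance D has $\theta=109.08>\bar\theta$, so every outcome has a leader at the frontier. Neither lies in the range of Proposition 5, which marks a limit of the theory and is not a prediction for these instances.

## 7. Conclusion

In Gui and Dai's model, competition weakens the followers' marginal incentive to scale but never the leader's. When the policymaker allocates capacity and selects among pure equilibria, rivalry preserves the market-led trap and can create a resource-led one. The scaling regime alone therefore no longer separates the trap from the pathway.

Several questions remain open. We do not treat mixed equilibria or other distributions of willingness to pay, and we do not establish general existence of pure equilibria for $n\ge3$. For $n\ge3$ and $\theta>4c_fk$, Proposition 4 gives positive optimal emissions but no comparison with the monopoly level. For $1<\sigma<7/6$, we locate the infimum of the market potentials that support the trap of Proposition 5 only between $\frac67\bar\theta$ and $\frac{343}{384}\bar\theta$.

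---

# Electronic Companion

Section EC.1 solves the pricing stage. Section EC.2 gives two lemmas on capacity allocations, and Section EC.3 proves the propositions.

## EC.1. Price Competition

We measure prices in units of $4\theta$, so that types are uniform on $[0,1]$. The *floor* is the highest quality chosen by two or more developers, or zero if there is no such quality. Let $q_1>\dots>q_\ell$ be the qualities above the floor. Write $q_{\ell+1}$ for the floor, and set $p_{\ell+1}=0$ and $g_i=q_i-q_{i+1}$.

**Lemma EC.1.** *A pure price equilibrium exists, and equilibrium revenues are unique. Developers at or below the floor earn nothing, and total revenue is at most $\theta q_1$. If $\ell\ge1$, the followers together earn at most $4\theta g_1/9$, and there is an $h\ge0$, depending only on their qualities, such that*

$$\frac{p_2}{p_1}=\frac{h}{g_1+2h},\qquad R_1=4\theta g_1\left(\frac{g_1+2h}{2g_1+3h}\right)^2. \tag{EC.1}$$

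*If $\ell\ge2$, then $g_2/2\le h\le2g_2/3$, with $h=g_2/2$ when $\ell=2$.*

*Proof.* A developer above the floor can earn positive revenue at a small price whenever all better products have positive prices. By induction from the top, each such developer has a positive price and positive demand in equilibrium. At a positive floor, undercutting drives the lowest price to zero. Products at or below the floor therefore earn nothing.

Let $t_0=1$ and $t_i=(p_i-p_{i+1})/g_i$. Demand is $D_i=t_{i-1}-t_i$, and the first-order conditions are

$$D_1=\frac{p_1}{g_1},\qquad D_i=p_i\left(\frac1{g_{i-1}}+\frac1{g_i}\right)\quad(2\le i\le\ell). \tag{EC.2}$$

Elimination from the bottom gives the unique solution $p_1=g_1/(2-\gamma_1)$ and $p_{i+1}=\gamma_ip_i$, where

$$\gamma_\ell=0,\qquad \gamma_i=\frac1{2+(2-\gamma_{i+1})g_i/g_{i+1}}\in(0,\tfrac12)\quad(i<\ell). \tag{EC.3}$$

These prices and demands are positive. Each demand is the positive part of a concave function of own price, so revenue is log-concave where it is positive. The solution is therefore an equilibrium when the remaining developers charge zero.

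Set $h=g_2/(2-\gamma_2)$ if $\ell\ge2$, and $h=0$ if $\ell=1$. Then $\gamma_1=h/(g_1+2h)$, and $R_1=4\theta p_1^2/g_1$ gives (EC.1). Total revenue is $4\theta\sum_ig_it_i(1-t_i)\le\theta q_1$.

Finally, $p_2=g_1h/(2g_1+3h)\le g_1/3$ and $t_1=(1-p_2/g_1)/2$. The followers thus earn at most $4\theta p_2t_1\le4\theta g_1/9$. *Q.E.D.*

With two developers and $r=q_2/q_1$, revenues take the standard form $R_1=\theta q_1H(r)$ and $R_2=\theta q_1L(r)$, where

$$H(r)=\frac{16(1-r)}{(4-r)^2},\qquad L(r)=\frac{rH(r)}4 .$$

Marginal revenues are $\theta M(r)$ and $\theta L'(r)$, where

$$M(r)=H(r)-rH'(r)=\frac{16(4-3r+2r^2)}{(4-r)^3},\qquad L'(r)=\frac{4(4-7r)}{(4-r)^3}.$$

We use the following properties on $[0,1]$.

- $H$ decreases from $H(0)=1$, and $H(4/7)=7/12$.
- $M'(r)=32r(5+r)/(4-r)^4$, so $M$ is strictly increasing, with $M(0)=1$ and $M(4/7)=7/6$.
- $L''(r)=-8(8+7r)/(4-r)^4<0$ and $L'(4/7)=0$, so $L'\le1/4$ and $L(r)\le\min\{r/4,1/12\}$.

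In particular, a duopolist's revenue is concave in its own quality on either side of its rival's. Direct calculation also gives

$$M(r)+rL'(r)=\frac4{4-r}, \tag{EC.4}$$

$$H(r)-(1-r)M(r)=\frac{32r(1-r)^2}{(4-r)^3}\ge\frac{9r}{98}\ge\frac r{12}\qquad(0\le r\le\tfrac47). \tag{EC.5}$$

## EC.2. Capacity Allocations

The first lemma shows that existing fossil use can be replaced without disturbing the equilibrium.

**Lemma EC.2.** *Suppose developer $i$ uses at least $\varepsilon>0$ units of fossil energy in an outcome. Raising $y_i$ by $\varepsilon$ leaves $\mathbf q$ an equilibrium and changes welfare by at least $B\varepsilon-[V(Y+\varepsilon)-V(Y)]$. Hence an optimal outcome with $V'(Y)<B$ is carbon-free.*

*Proof.* The developer's profit rises by $(c_f-c_r)\varepsilon$ at $q_i$ and by no more at any other quality. Its rivals' payoffs are unchanged. Damages fall by $(1-bx_1)e_f\varepsilon\ge(1-b)e_f\varepsilon$. *Q.E.D.*

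The second lemma constructs outcomes in which a clean follower pushes the leader to the frontier.

**Lemma EC.3.** *Let $n=2$, $r\in(0,4/7)$, and $w\in(0,1)$. Suppose that*

*(a) $\theta L'(r)\le\bar\theta\min\{1,r^{\sigma-1}\}$;*

*(b) $\theta M(r)\ge\bar\theta\max\{1,w^{\sigma-1}\}$;*

*(c) $\theta[H(r)-r/12]>c_fk(1-w^\sigma)$.*

*Then, for all sufficiently small $c_r$, the qualities $(1,r)$ are an equilibrium under the allocation $(kw^\sigma,kr^\sigma)$.*

*Proof.* Consider the follower. At $q>r$, its marginal revenue is at most $\theta L'(r)$, which by (a) does not exceed its marginal cost $\bar\theta q^{\sigma-1}$. Moving to $q<r$ loses at least $\theta L'(r)(r-q)$ in revenue and saves at most $c_rk\max\{1,\sigma\}r^{\sigma-1}(r-q)$. Because $L'(r)>0$, this move is unprofitable for small $c_r$.

Consider the leader. On $(r,1]$, its marginal revenue is $\theta M(r/q)\ge\theta M(r)$. For small $c_r$, its marginal cost on this interval is at most $\bar\theta\max\{1,w^{\sigma-1}\}$. By (b), quality 1 is best on $[r,1]$. It yields a profit of at least $\theta H(r)-c_fk(1-w^\sigma)-c_rk$. By (c), for small $c_r$ this exceeds $\theta r/12$, which bounds the revenue from any $q\le r$. *Q.E.D.*

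## EC.3. Proofs of Analytical Results

In any outcome, profits are nonnegative, because a developer can choose quality zero. Active developers thus have distinct qualities, and the floor is zero. Moreover, an active developer's marginal revenue is at least its left marginal cost, which is positive.

***Proof of Proposition 1.*** By (EC.1), $R_1=\theta zH(2h/z)$ with $z=g_1+2h$. Because $h$ does not depend on $q_1$,

$$\partial R_1/\partial q_1=\theta M(2p_2/p_1)\ge\theta. \tag{EC.6}$$

This proves (i).

For (ii), we also eliminate (EC.2) from the top. This gives $p_{i-1}=\delta_i(S_ig_{i-1}+p_i)$ with $\delta_i=1/(2+U_ig_{i-1})$, where

$$U_2=0,\qquad S_2=1,\qquad U_{i+1}=(2-\delta_i)/g_{i-1},\qquad S_{i+1}=\delta_iS_i .$$

Here $U_i$ and $S_i$ depend only on $q_1,\dots,q_{i-1}$, and $0<\delta_i\le1/2$.

Fix an active follower $i$, and write $u=1/g_{i-1}$, $v=1/g_i$, $\delta=\delta_i$, and $\gamma=\gamma_i$. Its first-order condition yields

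$$p_i=\frac{\delta S_i}{\Lambda},\qquad \Lambda=(2-\delta)u+(2-\gamma)v,\qquad R_i=4\theta(u+v)p_i^2=\frac{4\theta D_i^2}{u+v}.$$

Derivatives with respect to $q_i$ are

$$u'=u^2,\qquad v'=-v^2,\qquad \delta'=\delta(1-2\delta)u,\qquad \gamma'=-\gamma(1-2\gamma)v.$$

Therefore,

$$\frac{R_i'}{R_i}=(3-4\delta)u-v-\frac{4(1-\delta+\delta^2)u^2-4(1-\gamma+\gamma^2)v^2}{\Lambda}. \tag{EC.7}$$

Because $\Lambda\ge(2-\gamma)v$ and $2(1-\gamma+\gamma^2)\le2-\gamma$, the right side is at most $(3-4\delta)u+v$.

Next, (EC.2) gives $t_j\le p_j/g_j\le D_j=t_{j-1}-t_j$ for every $j$. Hence $t_j\le t_{j-1}/2$ and $D_i\le2^{1-i}$. For $i=2$, we have $\delta=1/2$, so $R_2'\le4\theta D_2^2\le\theta$. For $i\ge3$, we have $R_i'\le12\theta D_i^2\le3\theta/4$.

Finally, for $i=2$ we have $(2-\gamma)v=1/h$, and (EC.7) can be rewritten as

$$\Lambda\frac{R_2'}{R_2}=(u+v)\left(\frac1h-\frac3{2g_1}\right)-2\gamma(1-2\gamma)v^2 .$$

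In an outcome, $R_2'>0$. Since $0\le\gamma<1/2$, it follows that

$$g_1>3h/2. \tag{EC.8}$$

By (EC.1), $p_2/p_1<2/7$, and the other active followers charge less than $p_2$. By (EC.6), the leader's marginal revenue is less than $\theta M(4/7)=7\theta/6$. If no follower is active, it equals $\theta$. *Q.E.D.*

***Proof of Proposition 2.*** Let $q^*$ be the lowest optimal quality of a monopolist with allocation $y_1$. If $q_1<q^*$, then $\theta(q^*-q_1)>C(q^*,y_1)-C(q_1,y_1)$. By Proposition 1(i), the leader would gain by moving to $q^*$. This proves (i).

If $\sigma>1$, let $q_f=\min\{1,(\theta/\bar\theta)^{1/(\sigma-1)}\}$. A monopolist's profit strictly increases below $q_f$, and it strictly decreases above $q_f$ wherever fossil power is used. If $\sigma\le1$ and $\theta>c_fk$, let $q_f=1$. This is the monopolist's unique optimum, because $\theta(1-q)>c_fk(1-q^\sigma)$ for $q<1$.

In both cases, a monopolist with capacity $y$ chooses at least $q_f$ and emits $e_f(kq_f^\sigma-y)^+$. By (i),

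$$E\ge e_f(kq_f^\sigma-y_1)^+\ge e_f(kq_f^\sigma-Y)^+.$$

This proves (ii). *Q.E.D.*

***Proof of Proposition 3.*** A fossil-using developer has left marginal cost $\bar\theta q_i^{\sigma-1}$. By Proposition 1, its marginal revenue is less than $7\theta/6$. This gives the inequality in (i). The two consequences follow because $q_i^{\sigma-1}\ge1$ when $q_i=1$ or $\sigma\le1$.

For (ii), recall that $L'(4/7)=0$ and $\theta M(4/7)>\bar\theta$. Choose $r<4/7$ close enough to $4/7$ that condition (a) of Lemma EC.3 holds and $\theta M(r)>\bar\theta$. Conditions (b) and (c) then hold for $w$ close to 1. In the resulting outcome, the leader uses $k(1-w^\sigma)>0$ units of fossil energy. *Q.E.D.*

***Proof of Proposition 4.*** We proceed in three steps.

*Step 1: An outcome with $q_1=1$ and $y_1=k$ is improved by lowering $y_1$.*

Let $P(q)$ be the leader's profit at quality $q$, with its rivals fixed. Choose $w<1$ above all rivals' qualities, with $\bar\theta w^{\sigma-1}<\theta$. We claim that

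$$\sup_{q\le w}P(q)<P(1). \tag{EC.9}$$

If no follower is active, $P(q)=\theta q-c_rkq^\sigma$ is convex and $P(0)=0<P(1)$, which proves the claim.

Otherwise, let $s=g_1/g_2$. By (EC.2) and (EC.3), $R_2=\gamma_1^2(1+s)R_1$ and $\gamma_1\le1/(2+3s/2)$. Also, $1/q_2=1+g_1/q_2\le1+s$. Developer 2 covers its cost, so

$$c_rk\le c_rkq_2^{\sigma-1}\le\frac{R_2}{q_2}\le\left(\frac{1+s}{2+3s/2}\right)^2R_1\le\frac49R_1 . \tag{EC.10}$$

Since $R_1\le\theta$, the leader's marginal cost on $[q_2,1]$ is at most $4\theta/9$. Hence $P$ is strictly increasing there.

The expression for $R_1$ in (EC.1) increases in $g_1$. By (EC.8) and $h\ge g_2/2$, we obtain $R_1>49\theta h/24>\theta g_2$. Then (EC.10) gives $P(1)>5\theta g_2/9$.

If the leader moves to $q_2$, it earns no revenue. If it moves below $q_2$, it becomes a follower in a market whose top gap is at most $g_2$. By Lemma EC.1, its revenue is then at most $4\theta g_2/9$. This proves (EC.9).

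Now lower $y_1$ by a small $\varepsilon>0$. Inequality (EC.9) persists. On $[w,1]$, profit still increases, because marginal cost is at most $\bar\theta w^{\sigma-1}<\theta$. The rivals' payoffs are unchanged, so $\mathbf q$ remains an equilibrium. Welfare changes by $V(Y)-V(Y-\varepsilon)-B\varepsilon$. This is positive for small $\varepsilon$, because $V'(Y)\ge V'(k)>B$.

*Step 2: Proof of (i).*

Consider a carbon-free outcome. If $q_1=1$, then $y_1=k$ and Step 1 applies. Suppose $q_1<1$. By the proof of Proposition 2, this requires $\theta\le c_fk$.

Give a monopolist the allocation $y=kq_1^\sigma\le y_1$. We show that $q_1$ is optimal for it. Moving up from $q_1$ brings it no more additional revenue than the leader would get, at no less additional cost. On $[0,q_1]$, its profit is convex, vanishes at zero, and is at least $\Pi_1\ge0$ at $q_1$. So moving down is also unprofitable.

This monopoly outcome is carbon-free. Its welfare is at least that of the original outcome: capability is the same, revenue $\theta q_1$ is at least as large, and energy and investment costs are no larger. By hypothesis, some other monopoly outcome is strictly better.

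That outcome remains an equilibrium when we add $n-1$ inactive developers with zero allocations. Indeed, an entrant at quality $q$ earns revenue at most $\theta q\le c_fkq^\sigma$. Hence the original outcome is not optimal.

*Step 3: Proof of (ii).*

The allocations under which quality 1 is optimal for a monopolist form a closed set that contains $k$. By Lemma EC.2, this set is an interval $[y^\circ,k]$. On it, monopoly welfare at the frontier is $\Omega(y)-\xi(1-b)d_0$, where

$$\Omega(y)=\eta(\theta-c_rk)-B(k-y)-V(y).$$

Let $y^M$ be the unique maximizer of $\Omega$ on $[y^\circ,k]$. Step 1 with $n=1$ gives $y^M<k$.

If $\theta\le4c_fk$, this monopoly outcome is also an outcome for every $n$. An entrant with zero allocation would earn revenue $\theta L(q)\le\theta q/4\le c_fkq^\sigma$.

We next choose $\hat d$. If $\theta>c_fk$, every outcome has $q_1=1$, and we set $\hat d=0$. Otherwise, (1) implies $\sigma<1$. Let $\hat q=(\bar\theta/\theta)^{1/(1-\sigma)}<1$. On $(\hat q,1)$, a leader's marginal revenue exceeds its marginal cost, so either $q_1=1$ or $q_1\le\hat q$. In the latter case, $W\le\eta\theta-\xi(1-b\hat q^{1/\lambda})d_0$. Choose $\hat d$ so that

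$$\xi b(1-\hat q^{1/\lambda})\hat d>\eta\theta-\Omega(y^M).$$

In both cases, every optimal outcome has $q_1=1$ when $d_0\ge\hat d$. In particular, the monopoly optimum emits $e_f(k-y^M)>0$. An outcome with $q_1=1$ that emits less must have $y_1>y^M$, and thus $\Omega(y_1)<\Omega(y^M)$. We show that it is not optimal.

- Suppose $\theta\le4c_fk$. Total revenue is at most $\theta$, so its welfare is at most $\Omega(y_1)-\xi(1-b)d_0$. The monopoly outcome is feasible and strictly better.
- Suppose $n=2$ and $\theta>4c_fk$. By (EC.8), $q_2<4/7$. Under any allocation, the leader earns at least $7\theta/12-c_fk>\theta/12$ at the frontier, which beats every $q\le q_2$. The frontier also beats every $q\in(q_2,1)$, because $\theta(1-q)>c_fk(1-q^\sigma)$. Lowering $y_1$ to $y^M$ therefore preserves the equilibrium. By convexity of $V$, it raises welfare by at least $\Omega(y^M)-\Omega(y_1)>0$. *Q.E.D.*

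***Proof of Proposition 5.*** We construct a carbon-free outcome and a frontier outcome that each use fewer than $k$ units of capacity. We then make capacity near $k$ expensive.

*Step 1: Market potential.*

By the intermediate value theorem, there is an $r_0\in(0,4/7)$ with $L'(r_0)=M(r_0)r_0^{\sigma-1}$. Note that $r_0^{\sigma-1}\le1/4$. We choose $r\in[1/2,4/7)$ such that

$$M(r)>\frac4{4-r_0}\qquad\text{and}\qquad \sigma\left[H(r)-\frac r{12}\right]>M(r)r^\sigma. \tag{EC.11}$$

- If $\sigma\ge7/6$, both inequalities hold at $r=4/7$. The first holds because $r_0<4/7$. The second holds because $H(4/7)-1/21=15/28>(4/7)^{7/6}$. By continuity, every $r$ sufficiently close to $4/7$ works.
- If $\sigma<7/6$, take $r=1/2$, so that $M(r)=384/343$. The first inequality holds because $r_0\le1/4$ and $384/343>16/15$. In the second, the left side exceeds $0.61$ and the right side is below $0.56$.

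Set $\theta=\bar\theta/M(r)\in(\frac67\bar\theta,\bar\theta)$. By (EC.4),

$$M(r_0)(1+r_0^\sigma)=\frac4{4-r_0}<M(r). \tag{EC.12}$$

Hence $r>r_0$, and the monotonicity of $L'$ and $M$ gives

$$L'(r)<M(r)r^{\sigma-1}. \tag{EC.13}$$

*Step 2: A carbon-free outcome.*

Let $q_0=[M(r_0)/M(r)]^{1/(\sigma-1)}<1$. We first show that $(q_0,r_0q_0)$ is an equilibrium with no renewable capacity. The first-order conditions

$$\theta M(r_0)=\bar\theta q_0^{\sigma-1},\qquad \theta L'(r_0)=\bar\theta(r_0q_0)^{\sigma-1}$$

hold. By concavity, each developer is optimizing on its own side of its rival. In particular, the follower's profit is nonnegative. It remains to check deviations that reverse the ranking.

The leader earns $\theta q_0[H(r_0)-M(r_0)/\sigma]$. We have $(\sigma-1)\ln(1/r_0)\ge\ln4>1$ and $\ln(1/r_0)\le(1-r_0)/r_0$, which imply $1/\sigma\le1-r_0$. By (EC.5), the leader earns at least $\theta q_0r_0/12$. This bounds its revenue from any quality at or below the follower's.

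If the follower moves to $q=q_0/s$ with $s\in(0,1)$, it earns

$$\theta q\left[H(s)-M(r_0)s^{1-\sigma}/\sigma\right].$$

This is nonpositive if $\sigma s^{\sigma-1}H(s)\le1$. For $s\le1/3$, that inequality follows from $H\le1$ and $\sigma s^{\sigma-1}\le\sigma e^{1-\sigma}\le1$. For $s\in[1/3,1)$, the elementary bounds $\sigma s^\sigma\le1/[e\ln(1/s)]$ and $\ln(1/s)\ge2(1-s)/(1+s)$ give

$$\sigma s^{\sigma-1}H(s)\le\frac{8(1+s)}{e\,s(4-s)^2}\le\frac8{3e}<1 .$$

The middle inequality holds because $s(4-s)^2-3(1+s)$ is concave on $[1/3,1]$ and positive at both endpoints. Matching the leader yields no revenue. The profile is therefore an equilibrium.

By Lemma EC.2, it remains an equilibrium when each developer is allocated exactly its energy use. This outcome is carbon-free, and by (EC.12) its capacity is

$$Y_0=kq_0^\sigma(1+r_0^\sigma)=kq_0\,\frac{M(r_0)(1+r_0^\sigma)}{M(r)}<kq_0<k.$$

The quantity $Y_0$ is also the fossil use of this equilibrium without renewables. As $\sigma\downarrow1$, the ratio $M(r_0)/M(1/2)$ stays bounded away from 1, so $Y_0\to0$, as stated in Section 5.2.

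*Step 3: A frontier outcome.*

Because $c_fk=\theta M(r)/\sigma$, the second inequality in (EC.11) reads $\theta[H(r)-r/12]>c_fkr^\sigma$. Choose $w$ with $w^\sigma$ slightly below $1-r^\sigma$, so that condition (c) of Lemma EC.3 holds. Condition (a) follows from (EC.13), and (b) holds with equality.

Fix $c_r$ small enough for the lemma to apply. We obtain an outcome with $q_1=1$ and capacity $Y_1=k(w^\sigma+r^\sigma)<k$.

*Step 4: Investment costs and damages.*

Let $\hat Y=\max\{Y_0,Y_1\}$ and $\tilde Y=(\hat Y+k)/2$. Define

$$V(y)=(y/\hat Y)^\mu,\qquad \xi=\frac{\mu(\eta\theta+2)}{(1-b)e_f\hat Y},\qquad K=\eta\theta+1+\xi(1-b)e_fk .$$

As $\mu$ increases, $V(\tilde Y)$ grows exponentially and $K$ grows linearly. Fix $\mu>1$ with $V(\tilde Y)>K$. Note that $B>\mu(\eta\theta+2)/\hat Y$.

For $n\le2$, payoffs are continuous, so the set of outcomes is compact. It is nonempty, and hence optimal outcomes exist.

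*Step 5: Proof of (i) and (ii).*

By the proof of Proposition 2, a monopolist uses fossil power only if $Y<kq_f^\sigma$, where $q_f=M(r)^{-1/(\sigma-1)}<q_0$. In that case $Y<\hat Y$, so $V'(Y)\le\mu/\hat Y<B$. Lemma EC.2 proves (i).

Now let $n=2$ and $d_0\le1/(\xi b)$. The outcome of Step 2 has welfare at least $-\xi d_0-1$. Any outcome has welfare at most $\eta\theta-\xi(1-b)d_0-V(Y)$. An optimal outcome therefore satisfies $V(Y)\le\eta\theta+2$, and so

$$V'(Y)=\frac{\mu}{\hat Y}V(Y)^{1-1/\mu}\le\frac{\mu(\eta\theta+2)}{\hat Y}<B .$$

Lemma EC.2 proves (ii).

*Step 6: Proof of (iii).*

The outcome of Step 3 has welfare at least $-\xi(1-b)(d_0+e_fk)-1$. Any outcome has welfare at most $\eta\theta-\xi(1-bx_1)d_0-V(Y)$. Every optimal outcome therefore satisfies

$$V(Y)+\xi b(1-x_1)d_0\le K .$$

Take any sequence of optimal outcomes with $d_0\to\infty$. Then $Y<\tilde Y<k$ throughout, and $q_1\to1$. So the leader eventually uses fossil power. With $s=q_2/q_1$, its optimality requires $M(s)\ge M(r)q_1^{\sigma-1}$. It follows that $\liminf s\ge r$.

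If the follower used fossil power, its optimality would require $L'(s)\ge M(r)(sq_1)^{\sigma-1}$. By (EC.13), this eventually fails. Hence $y_2\ge kq_2^\sigma$, and the leader's fossil use is at least $kq_1^\sigma+kq_2^\sigma-\tilde Y$.

The lower limit of this quantity is at least $kr^\sigma+k-\tilde Y>2^{-\sigma}k$. Because the sequence was arbitrary, (iii) follows. For $\sigma\ge7/6$, Step 1 allows $r$ to be arbitrarily close to $4/7$, and thus $\theta$ to be arbitrarily close to $\frac67\bar\theta$. *Q.E.D.*
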